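\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,paralist,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1}\hspace*{1em}}{\qed\medskip}
\newenvironment{remark}{\noindent{\bf Remark}\hspace*{1em}}{\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Pay}{\mathrm{Pay}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Best}{\mathrm{Best}}

\begin{document}
\title{Learning Small Explanations with a Nearly Optimal Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
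\maketitle

\section{Introduction}

To {\em abduce} is to start from a condition and propose a hypothesis that would account for it, as a physician does when naming possible causes of a symptom. Such hypotheses almost always have exceptions, and the records from which they are drawn are usually incomplete. We ask how few exceptions an efficient learner can guarantee.

We study the PAC version of the task, due to \citet{juba16} and extended to partially observed data by \citet{jlm18}. From random examples and a query $c$, the learner must produce a $k$-DNF $h$ with two properties:
\begin{compactenum}
\item {\em Plausibility:} $h$ applies to roughly a $\mu$-fraction of the examples, or more.
\item {\em Entailment:} among the examples to which $h$ applies, $c$ is seldom refuted.
\end{compactenum}
When the best explanation has error rate $\epsilon$, the known efficient learners only guarantee a multiple of $\epsilon$. We call this multiple the {\em blow-up}. Let $N=\Theta(n^k)$ be the number of terms on $n$ attributes. \citet{zmj17} obtained blow-up $\tilde O(\sqrt N)$ by adapting the Red-Blue Set Cover algorithm of \citet{peleg07}. The later algorithm of \citet{cmv23} for Partial Red-Blue Set Cover lowers this to $\tilde O(N^{1/3})$. If a good explanation has only $r$ terms, the main theorem of \citet{jlm18} gives blow-up $\tilde O(r(\log\log n+\log k))$; see \citet{jl20} for the related task of finding reference classes. Up to logarithms, then, the best published bound we know of is $\min\{r,N^{1/3}\}$.

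We determine, to first order, how far the exponent of $r$ can be lowered. For $r=N^\beta$ with fixed $\beta\le 1/2$, we give a polynomial-time learner with blow-up $O(r^{1-\kappa})$ for every $\kappa$ below
\begin{equation}\label{kappa}
\kappa^*(\beta)=\max\Bigl\{\tfrac23\beta,\ \ \beta-\tfrac12\beta^2\ln\tfrac1\beta-C\beta^2\Bigr\},
\end{equation}
where $C$ is an absolute constant (we take $C=4403$ and have not optimized it). We also show that no $\kappa>\beta$ is possible for $\beta<1/2$, assuming the log-density conjecture for planted dense subhypergraphs. Under that conjecture the optimal blow-up is therefore
\[
r^{\,1-\beta+O(\beta^2\log(1/\beta))}.
\]
The algorithmic result is unconditional. Since $\beta(1-\frac23\beta)<\frac13$ for $\beta<1/2$, it improves on $\min\{r,N^{1/3}\}$ by a polynomial factor throughout that range. The output is again a $k$-DNF, and it has $O(r)$ terms. We do not close the gap between $\kappa^*(\beta)$ and $\beta$, and we do not improve on $N^{1/3}$ for $r\ge\sqrt N$. The degree of the running time is a large constant that depends on $k$, $\beta$ and $\kappa$.

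Several ingredients come from earlier work. The curve $r^{1-\beta}$ appears in the work of \citet{cdm17} on Minimum Union, essentially the special case in which any $r$ terms are plausible. They use the log-density method of \citet{bccfv10}. Paying in advance for frequent elements, and guessing part of an optimal solution in order to shrink the pool of candidates, are ideas of \citet{cdm17} and \citet{cmv23}. Our partition into classes is modeled on spreadness arguments \citep{alwz21,kz24}, and we search a tree by the recursive greedy method of \citet{charikar99}. What is new is a hierarchy of classes with increasing spreadness exponents, together with an inequality (Claim~\ref{chain}) that adds up the savings from all of its levels.

\section{Preliminaries}

There are $n$ Boolean attributes, and $k$ is a constant. A {\em term} is a nonempty conjunction of at most $k$ literals. We write $T$ for the set of terms and $N=|T|$, and we identify a $k$-DNF with its set of terms.

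\subsection{Partial Observability}
A {\em partial example} is a vector $\rho\in\{0,1,*\}^n$, in which $*$ marks a missing value. The learner receives independent partial examples from an unknown {\em masked distribution} $M(D)$, about which we assume nothing.

\subsection{Provability}
The learner also has a knowledge base $KB$ and an efficient proof system. A formula is {\em provable under $\rho$} if the system derives it from $KB$ once the observed values of $\rho$ have been substituted into both. \citet{jlm18} work with restriction-closed systems. The only property we use is that provability under $\rho$ can be decided in polynomial time. For a $k$-DNF $h$, let
\begin{align*}
\cov(h)&=\Pr[\text{some $t\in h$ is provable under }\rho],\\
\err(h)&=\Pr[\text{some $t\in h$ and $\neg c$ are both provable under }\rho].
\end{align*}

\subsection{Sampling}
We estimate these probabilities with a standard consequence of Bernstein's inequality.

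\begin{lemma}[Chernoff Bound]\label{chernoff}
Let $\hat p$ be the mean of $m$ independent Bernoulli variables with expectation $p\le p_0$. For $0<\zeta\le1$,
$\Pr[\,|\hat p-p|>\zeta p_0\,]\le 2e^{-m\zeta^2p_0/3}$.
\end{lemma}

\section{Abduction with a Small Explanation}

\begin{definition}[$r$-Term Partial Information Abduction]\label{task}
The input consists of $KB$, a query $c$, an integer $r\le N$, parameters $\mu,\epsilon,\delta,\gamma\in(0,1)$, and examples from $M(D)$. It is promised that some $k$-DNF $h^*$ with at most $r$ terms has
\[
\cov(h^*)\ge(1+\gamma)\mu\qquad\text{and}\qquad \err(h^*)\le\epsilon\,\cov(h^*).
\]
A learner has {\em blow-up} $\alpha$ if, with probability $1-\delta$, it returns a $k$-DNF $h$ such that
\begin{compactenum}
\item $\cov(h)\ge(1-\gamma)\mu$ {\em (Plausibility)}
\item $\err(h)/\cov(h)\le\alpha\epsilon$ {\em (Weak Entailment).}
\end{compactenum}
\end{definition}

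\subsection{Choice of Formulation}
The two requirements are those of \citet{jlm18}, and the hypothesis of their main theorem implies our promise. We do not require $\mu$ to be close to $\cov(h^*)$. We do require the answer to be a $k$-DNF, since an explanation is meant to be read. The lower bound in Section~\ref{lower} concerns learners of this kind.

\section{Hierarchical Abduction Algorithm}

Number the examples $\rho^{(1)},\dots,\rho^{(m)}$. For a term $t$, let $C_t\subseteq[m]$ be the examples under which $t$ is provable. Let $R_t\subseteq C_t$ be the {\em bad} ones, under which $\neg c$ is provable too. Put $C(h)=\bigcup_{t\in h}C_t$ and $R(h)=\bigcup_{t\in h}R_t$.

Bounding $|R(h)|$ by $\sum_{t\in h}|R_t|$ can count a bad example $r$ times, and this is the source of the factor $r$. We instead build a tree in which each node pays once for some bad examples, on behalf of all the terms below it. Fix a guess $L\ge1$ for $|R(h^*)|$, and let $V=\{t\in T:|R_t|\le L\}$.

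\paragraph{States.}
A {\em state} is a pair $\pi=(W,P)$, where $\emptyset\ne W\subseteq V$ is a pool of candidate terms and $P\subseteq[m]$ is the set of examples already paid for. Define the {\em weight} of a term $t$ and the {\em load} of an example $v$ by
\[
w_P(t)=|R_t\setminus P|+\frac LN,\qquad
q_\pi(v)=\frac1{|W|}\sum_{t\in W:\ v\in R_t\setminus P}\frac1{w_P(t)}.
\]
Note that $\sum_vq_\pi(v)\le1$. Given a budget $B$, the procedure $\Pay(W,P,B)$ repeatedly adds to $P$ the first example whose current load exceeds $1/B$. When there is none, it returns the resulting state. Budgets come from the list $\mathcal B=\{Li/j: i,j\in[N]\}$.

\paragraph{Filters.}
Let $p$ be a nonnegative vector on $[m]$ with $\sum_vp(v)\le1$. In a state $\pi=(W,P)$, it gives each $t\in W$ the score
\[
f_{\pi,p}(t)=\frac1{w_P(t)}\sum_{v\in R_t\setminus P}\frac{p(v)}{q_\pi(v)}.
\]
Every denominator is positive, and exchanging the order of summation shows that
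\begin{equation}\label{mean}
\frac1{|W|}\sum_{t\in W}f_{\pi,p}(t)=\sum_{v:\,q_\pi(v)>0}p(v)\le1.
\end{equation}
A {\em filter} of $\pi$ given by $p$ is a nonempty set $\{t\in W:f_{\pi,p}(t)\ge z\}$ with $z>0$. Each $p$ gives at most $N$ filters.

\paragraph{The tree.}
Let $\ell$ and $K$ be constants, to be chosen in the proof. We define sets of states $\Next_i(\pi)$ by downward induction on $i$, starting from $\Next_{\ell+1}(\pi)=\emptyset$. For $i=\ell,\dots,1$ and every state $\pi=(W,P)$:
\begin{compactitem}
\item The {\em level-$i$ probes} of $\pi$ are the vectors $q_{\pi'}$ for $\pi'\in\Next_{i+1}(\pi)$, and the vectors $q_{(\{t\},P)}$ for $t\in W$. The filters they give are the {\em level-$i$ filters} of $\pi$.
\item Start with $X=W$. At most $K$ times, choose $B'\in\mathcal B$ and replace $X$ by a level-$i$ filter of $\Pay(X,P,B')$. Then $\Next_i(\pi)$ consists of the states $\Pay(X,P,B)$, for all $X$ obtainable in this way and all $B\in\mathcal B$.
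\end{compactitem}
The root of the tree $\mathcal T_L$ has state $(V,\emptyset)$, depth $0$ and cost $0$. A node of depth $i$ with state $(W,P)$ has two kinds of children. For each $(W',P')\in\Next_{i+1}(W,P)$ it has a child with that state and cost $|P'\setminus P|$. For each $t\in V$ it has a leaf labeled $t$ with cost $|R_t\setminus P|$. A {\em subtree} is a connected set of nodes, containing the root unless we name another top node. Its cost is the sum of its node costs, and $h(F)$ denotes the set of labels in a subtree $F$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$KB$, query $c$, size bound $r$, and $\mu,\epsilon,\delta,\gamma$}
\Output{A $k$-DNF explanation}
\Begin{
Set $r'=\lceil c_0\,r\ln(16/\gamma)\rceil$ and draw $m=\bigl\lceil\frac{768}{\mu\epsilon\gamma^2}\ln\frac{4(N+1)^{r'}}{\delta}\bigr\rceil$ examples.\;
\ForAll{$L,M\in[m]$ for which $V\neq\emptyset$}{
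1. Build $\mathcal T_L$, and add a fee of $AL/r$ to the cost of every leaf.\;
2. Run the greedy procedure of Claim~\ref{greedy} with target $M$ and $\zeta=\gamma/16$.\;
3. Keep its output $h$ if $|h|\le r'$ and $|C(h)|\ge(1+\gamma/2)\mu m$.\;
}
\Return{a kept $h$ that minimizes $|R(h)|/|C(h)|$.}
}
\caption{Hierarchical Abduction}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} covers the examples greedily with cheap subtrees. The fee on the leaves keeps the explanation short. The number $A$ is given in the theorem, and the constant $c_0$ is fixed at the end of the proof.

\begin{theorem}[Hierarchical Abduction]\label{main}
Fix $k$ and rationals $0<\beta\le1/2$ and $0<\kappa<\kappa^*(\beta)$, with $\kappa^*$ as in \eqref{kappa}. Let $A=\lceil r^{1-\kappa}\rceil$ if $r\ge N^\beta$, and $A=r$ otherwise.

Algorithm~\ref{alg} runs in polynomial time. Under the promise of Definition~\ref{task}, with probability $1-\delta$ it returns a $k$-DNF $h$ with $O(r\log(2/\gamma))$ terms such that
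\begin{compactenum}
\item $\cov(h)\ge\mu$ (Plausibility)
\item $\err(h)/\cov(h)\le O(A\log(2/\gamma))\,\epsilon$ (Weak Entailment).
\end{compactenum}
The implied constants depend only on $\beta$ and $\kappa$.
\end{theorem}

\subsection{Proof of the Main Theorem}

\paragraph{Soundness.}
We begin by checking that costs in the tree control the error on the sample, and that the sample reflects the distribution. If a subtree $F$ has a leaf labeled $t$, then each example of $R_t$ is counted in the cost of that leaf or of one of its ancestors. Hence, before fees,
\begin{equation}\label{sound}
|R(h(F))|\le\mathrm{cost}(F).
\end{equation}

\begin{claim}\label{sample}
With probability $1-\delta$, every $h$ with at most $r'$ terms satisfies
\[
\Bigl|\tfrac{|C(h)|}m-\cov(h)\Bigr|\le\tfrac\gamma{16}\max\{\cov(h),\mu\},\qquad
\Bigl|\tfrac{|R(h)|}m-\err(h)\Bigr|\le\tfrac12\max\{\err(h),\mu\epsilon\}.
\]
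In that event, every kept $h$ has $\cov(h)\ge\mu$ and $\err(h)/\cov(h)\le\max\{4|R(h)|/|C(h)|,\ \epsilon\}$.
\end{claim}
\begin{proofof}{Claim~\ref{sample}}
The two estimates follow from Lemma~\ref{chernoff} and a union bound over at most $(N+1)^{r'}$ formulas. If $\cov(h)<\mu$, then $|C(h)|<(1+\gamma/16)\mu m$, so $h$ is not kept. A kept $h$ therefore has $\cov(h)\ge\mu$, and so also $\cov(h)\ge|C(h)|/(2m)$. The second estimate gives $\err(h)\le\max\{2|R(h)|/m,\mu\epsilon\}$. Dividing completes the proof.
\end{proofof}

\paragraph{Completeness.}
Our main task is to show that any $r$ terms with at most $L$ bad examples in total are the labels of a subtree of cost $O(AL)$. We first bound the cost of one node.

\begin{claim}\label{pay}
If $\pi=(W,P')=\Pay(W,P,B)$, then $q_\pi(v)\le1/B$ for all $v$, and $|P'\setminus P|\le B\ln(N+1)$.
\end{claim}
\begin{proofof}{Claim~\ref{pay}}
The first assertion is the stopping rule. All weights lie in $[L/N,\,L+L/N]$, so the potential $|W|^{-1}\sum_{t\in W}\ln w_P(t)$ can fall by at most $\ln(N+1)$. Since $\ln w-\ln(w-1)\ge1/w$, adding an example lowers the potential by at least its load, which exceeds $1/B$.
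\end{proofof}

A {\em schedule} is a sequence of constants $0=\theta_0<\theta_1<\dots<\theta_\ell\le\theta_{\ell+1}=1$. Fix a schedule, a nonempty set $S\subseteq V$ with $|R(S)|\le L$, and an integer $G\in[N]$. Put
\[
s=|S|,\qquad \tau=L/G,\qquad \Lambda=N^{1/K}.
\]
We will try to pay about $\tau$ per term of $S$, saving a factor of $G$.

For the analysis only, we split $S$ into nested {\em classes}. Each class has a state whose pool contains it. The only level-$0$ class is $S$, with state $(V,\emptyset)$. To split a level-$(i-1)$ class with state $(W,P)$, let $Z$ be its set of unassigned terms, and do the following until $Z$ is empty.
\begin{compactenum}
\item Set $(Y,X)=(Z,W)$.
\item Let $\pi=\Pay(X,P,\tau|Y|)$. If some level-$i$ filter $X'$ of $\pi$ satisfies
\begin{equation}\label{dense}
\frac{|Y\cap X'|}{|Y|}>\Lambda\Bigl(\frac{|X'|}{|X|}\Bigr)^{\theta_i},
\end{equation}
replace $(Y,X)$ by $(Y\cap X',X')$ and repeat this step.
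\item Make $Y$ a level-$i$ class with state $\pi$, and remove it from $Z$.
\end{compactenum}
The set $Y$ stays nonempty, and $\tau|Y|\in\mathcal B$. Since $\theta_i\le1$, inequality \eqref{dense} forces $|X'|<|X|/\Lambda$. There are thus at most $K$ replacements, and $\pi\in\Next_i(W,P)$. So every class corresponds to a node of $\mathcal T_L$, which is a child of the node of its parent class.

For $t\in S$, let $S_i(t)$ be its level-$i$ class, and let $(W_i(t),P_i(t))$ be the state of that class. Call $t$ {\em expensive} if $|R_t\setminus P_\ell(t)|>\tau$, and let $U$ be the set of expensive terms. Take the nodes of all the classes, and attach a leaf for each $t\in S\setminus U$ to the node of $S_\ell(t)$. The budgets at each level sum to $\tau s$. By Claim~\ref{pay}, we get a subtree $F$ with
\begin{equation}\label{round}
h(F)=S\setminus U,\qquad \mathrm{cost}(F)\le\frac{sL}{G}\bigl(\ell\ln(N+1)+1\bigr).
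\end{equation}
We will show that $|U|\le s/2$ unless $G$ is large. The stopping rule in step 2 enters through the following moment bound.

\begin{claim}\label{moment}
Let $Y$ be a level-$i$ class with state $\pi$, where $i\ge1$, and let $p$ be a level-$i$ probe of $\pi$. Then
$\sum_{t\in Y}f_{\pi,p}(t)^{\theta_i}\le\Lambda(1+\ln N)|Y|$.
\end{claim}
\begin{proofof}{Claim~\ref{moment}}
Let $z_1\ge z_2\ge\cdots$ be the positive scores of terms in $Y$. The filter with threshold $z_j$ contains at least $j$ terms of $Y$. By \eqref{mean}, it contains at most a $1/z_j$ fraction of the pool. Since it fails \eqref{dense}, we have $j/|Y|\le\Lambda z_j^{-\theta_i}$. Now sum $z_j^{\theta_i}\le\Lambda|Y|/j$ over $j$.
\end{proofof}

For the next two claims, suppose that $|U|>s/2$. With $t$ uniform in $U$, define
\[
\sigma_i=\E\ln|S_i(t)|,\qquad \xi_i=\E\ln\frac{|R_t\setminus P_i(t)|}{\tau}\qquad(0\le i\le\ell),
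\]
and put $\sigma_{\ell+1}=0$. Then $\ln s=\sigma_0\ge\dots\ge\sigma_{\ell+1}$. Also $\xi_i\ge0$, because $P_i(t)\subseteq P_\ell(t)$. The first claim says that the classes can shrink only as the pools do.

\begin{claim}\label{size}
$\displaystyle\sum_{i=0}^{\ell}\frac{\sigma_i-\sigma_{i+1}}{\theta_{i+1}}\le\ln N+\frac{2\ell}{\theta_1}$.
\end{claim}
\begin{proofof}{Claim~\ref{size}}
Let $Z_i(t)$ be the unassigned set from which $S_i(t)$ was extracted. Multiplying \eqref{dense} over the replacements gives $|S_i(t)|/|Z_i(t)|\ge(|W_i(t)|/|W_{i-1}(t)|)^{\theta_i}$. List the terms of a level-$(i-1)$ class $Y$ in reverse order of removal. The $j$th has $|Z_i(t)|\ge j$, so
\[
\sum_{t\in Y}\ln\frac{|Y|}{|Z_i(t)|}\le\sum_{j=1}^{|Y|}\ln\frac{|Y|}j\le|Y|.
\]
The summands are nonnegative and $|U|>s/2$, so $\E\ln(|S_{i-1}(t)|/|Z_i(t)|)\le2$. Therefore
\[
\frac{\sigma_{i-1}-\sigma_i}{\theta_i}\le\E\ln\frac{|W_{i-1}(t)|}{|W_i(t)|}+\frac2{\theta_1}.
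\]
Sum over $1\le i\le\ell$, add $\sigma_\ell\le\E\ln|W_\ell(t)|$, and use $|W_0(t)|\le N$.
\end{proofof}

The second claim is the heart of the proof. Because $S$ has at most $L$ bad examples, the unpaid ones must be shared by many terms. Claim~\ref{moment} limits how fast this sharing can grow from a class to its parent. Write
\[
\Theta_j=\theta_1+\dots+\theta_j\quad(\Theta_0=0),\qquad
\Gamma=\ell\ln\bigl(2\Lambda(1+\ln N)\bigr)+(\ell+2)\ln2 .
\]

\begin{claim}\label{chain}
For every $1\le j\le\ell$,
\[
\ln G+\Gamma\ \ge\ \sum_{i=1}^j(\theta_i-\theta_{i-1})\sigma_i+(1+\Theta_{j-1})\xi_j-\sum_{i=1}^j\theta_i\xi_i .
\]
\end{claim}
\begin{proofof}{Claim~\ref{chain}}
Within this proof, discard the levels after $j$. Let level $j+1$ consist of the singletons $S_{j+1}(t)=\{t\}$, with states $(\{t\},P_j(t))$. Write $\pi(Y)$ for the state of a class $Y$, and $q_Y=q_{\pi(Y)}$. If $1\le i\le j$ and $Y'$ is a level-$(i+1)$ class with parent $Y$, then $q_{Y'}$ is a level-$i$ probe of $\pi(Y)$.

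For $u\in U$, let $E_u=R_u\setminus P_j(u)$ and $e(u)=|E_u|>\tau$. Draw $t$ uniformly from $U$, and then $v$ uniformly from $E_t$. For a class $Y$ define
\[
\Delta(Y,v)=\sum_{u\in Y\cap U:\ v\in E_u}\frac1{e(u)}.
\]
The probability of drawing a term of $Y$ together with a given example $v$ is $\Delta(Y,v)/|U|$. For $1\le i\le j+1$, consider the positive random variables
\[
s_i=|S_i(t)|,\qquad\Delta_i=\Delta(S_i(t),v),\qquad q_i=q_{S_i(t)}(v).
\]
At the last level, $s_{j+1}=1$, $\Delta_{j+1}=1/e(t)$ and $q_{j+1}=1/w_{P_j(t)}(t)$. At the first level, $|R(S)|\le L$ gives
\begin{equation}\label{top}
\E\,\frac{s_1}{\Delta_1}=\sum_{Y\text{ of level }1}\frac{|Y|}{|U|}\cdot\#\{v:\Delta(Y,v)>0\}\le2L.
\end{equation}

Now fix $1\le i\le j$, and abbreviate $w_i(u)=w_{P_i(u)}(u)$. Given $(t,v)$, draw a second term $u$ from $\{u\in S_i(t)\cap U:v\in E_u\}$, with probability $1/(e(u)\Delta_i)$. A given pair $(u,v)$ with $v\in E_u$ then has probability $1/(|U|e(u))$, so $u$ is uniform in $U$. Let
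\[
\Phi=\frac{\Delta_i}{\Delta_{i+1}}\cdot\frac{s_{i+1}}{s_i}\cdot
\Bigl(\frac{q_{i+1}}{q_i}\cdot\frac{e(u)}{w_i(u)}\Bigr)^{\theta_i}.
\]
Let $Y'$ be a level-$(i+1)$ class with parent $Y$. For $u\in Y\cap U$ and $v\in E_u$, the probability that $t\in Y'$ and that $v$ and $u$ are drawn is $\Delta(Y',v)/(|U|\,e(u)\,\Delta(Y,v))$. The ratio of the $\Delta$'s cancels the first factor of $\Phi$, so
\begin{align*}
\E\,\Phi
&\le\frac1{|U|}\sum_{Y'}\frac{|Y'|}{|Y|}\sum_{u\in Y\cap U}\frac1{e(u)}\sum_{v\in E_u}
\Bigl(\frac{q_{Y'}(v)}{q_Y(v)}\cdot\frac{e(u)}{w_i(u)}\Bigr)^{\theta_i}\\
&\le\frac1{|U|}\sum_{Y'}\frac{|Y'|}{|Y|}\sum_{u\in Y\cap U}f_{\pi(Y),q_{Y'}}(u)^{\theta_i}
\ \le\ 2\Lambda(1+\ln N).
\end{align*}
The second inequality uses the concavity of $z^{\theta_i}$ and the inclusion $E_u\subseteq R_u\setminus P_i(u)$. The third uses Claim~\ref{moment} and $\sum_{Y'}|Y'|=s<2|U|$.

Every $u\in U$ has $|R_u\setminus P_i(u)|>\tau\ge L/N$, and hence $w_i(u)\le2|R_u\setminus P_i(u)|$. It follows that $\E\ln(e(u)/w_i(u))\ge\xi_j-\xi_i-\ln2$. Put $\psi_i=\E\ln(1/(\tau q_i))$. Jensen's inequality $\E\ln\Phi\le\ln\E\,\Phi$ now yields
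\begin{equation}\label{step}
\E\ln\frac{s_{i+1}}{\Delta_{i+1}}-\E\ln\frac{s_i}{\Delta_i}
+\theta_i(\psi_i-\psi_{i+1})+\theta_i(\xi_j-\xi_i)\le\ln\bigl(2\Lambda(1+\ln N)\bigr)+\ln 2.
\end{equation}

Sum \eqref{step} over $1\le i\le j$. The first two terms telescope. By \eqref{top} and Jensen's inequality, their total is at least
\[
\E\ln e(t)-\ln(2L)=\xi_j-\ln G-\ln2.
\]
For $i\le j$, the class $S_i(t)$ had budget $\tau s_i$, so Claim~\ref{pay} gives $\psi_i\ge\sigma_i$. Also $\psi_{j+1}=\E\ln(w_j(t)/\tau)\le\xi_j+\ln2$. The third terms therefore total
\[
\sum_{i=1}^j(\theta_i-\theta_{i-1})\psi_i-\theta_j\psi_{j+1}
\ \ge\ \sum_{i=1}^j(\theta_i-\theta_{i-1})\sigma_i-\theta_j\xi_j-\ln2.
\]
The fourth terms total $\Theta_j\xi_j-\sum_{i\le j}\theta_i\xi_i$. Adding the three totals proves the claim.
\end{proofof}

We eliminate the $\xi_i$ by averaging these inequalities. Define
\[
\omega_1=1,\qquad\omega_{i+1}=\omega_i\Bigl(1-\frac{\theta_i}{1+\Theta_{i-1}}\Bigr),\qquad
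\Omega_i=\sum_{j=1}^i\omega_j(\theta_j-\theta_{j-1})\quad(\Omega_0=0).
\]
Say that the schedule {\em supports} a pair $(a,b)$ with $0<a\le1$ and $b>0$ if
\begin{equation}\label{support}
\Omega_i+\frac b{\theta_{i+1}}\ge a\qquad\text{for all }0\le i\le\ell.
\end{equation}

\begin{claim}\label{saving}
If the schedule supports $(a,b)$ and $|U|>s/2$, then $\ln G\ge a\ln s-b\ln N-\Gamma-2b\ell/\theta_1$.
\end{claim}
\begin{proofof}{Claim~\ref{saving}}
Give the $j$th inequality of Claim~\ref{chain} the weight $\lambda_j=\omega_j-\omega_{j+1}$ for $j<\ell$, and $\lambda_\ell=\omega_\ell$. These weights are nonnegative and $\sum_{j\ge i}\lambda_j=\omega_i$, so in particular they sum to $1$. The coefficient of $\xi_i$ in the average is $\lambda_i(1+\Theta_{i-1})-\theta_i\omega_i$. It is zero for $i<\ell$ and nonnegative for $i=\ell$. Hence
\[
\ln G+\Gamma\ge\sum_{i=1}^\ell\omega_i(\theta_i-\theta_{i-1})\sigma_i
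=\sum_{i=0}^\ell\Omega_i(\sigma_i-\sigma_{i+1})
\ge\sum_{i=0}^\ell\Bigl(a-\frac b{\theta_{i+1}}\Bigr)(\sigma_i-\sigma_{i+1}).
\]
Claim~\ref{size} finishes the proof.
\end{proofof}

If every $\omega_i$ were $1$ and the schedule were infinitely fine, then $\theta+\beta^2/\theta\ge2\beta$ would give the pair $(2\beta,\beta^2)$, and with it blow-up $r^{1-\beta}$. We come close to this by spacing the levels most finely near $\theta=\beta$.

\begin{claim}\label{schedule}
For every $0<\beta\le1/2$, some schedule supports a pair $(a,b)$ with $a-b/\beta\ge\kappa^*(\beta)$.
\end{claim}
\begin{proofof}{Claim~\ref{schedule}}
{\em The first expression in \eqref{kappa}.} Take $a=4\beta/3$, $b=2\beta^2/3$, $\ell=5$ and
\[
(\theta_1,\dots,\theta_5)=\beta\cdot(0.5,\ 0.8,\ 1.09,\ 1.44,\ 1.95).
\]
Each ratio $\theta_i/(1+\Theta_{i-1})$ increases with $\beta$, so each $\Omega_i/\beta$ is nonincreasing in $\beta$. Evaluating at $\beta=1/2$ gives the following lower bounds.
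\begin{center}
\begin{tabular}{lcccccc}
\toprule
$i$&0&1&2&3&4&5\\
\midrule
$\omega_i$&&$1$&$0.75$&$0.51$&$0.3415$&$0.2295$\\
$\Omega_i/\beta$&$0$&$1/2$&$0.725$&$0.8729$&$0.9924$&$1.109$\\
$b/(\beta\theta_{i+1})$&$4/3$&$5/6$&$0.6116$&$0.4629$&$0.3418$&\\
\bottomrule
\end{tabular}
\end{center}
This verifies \eqref{support} for $i\le4$. For $i=5$ we need $\Omega_5/\beta+2\beta/3\ge4/3$. At $\beta=\frac12,\frac25,\frac15$, the value of $\Omega_5/\beta$ exceeds $1.109$, $1.207$ and $1.476$. By monotonicity, these bounds settle the intervals $[\frac25,\frac12]$, $[\frac15,\frac25]$ and $(0,\frac15]$ respectively.

{\em The second expression.} We may assume $\beta<1/(3C)$, since otherwise the first expression is the larger. Let $J=\lceil\beta^{-1/2}\rceil\le2\beta^{-1/2}$. List the set
\[
\{-1/j:1\le j\le J\}\ \cup\ \{j/J^2:-J\le j\le6J\}\ \cup\ \{6/j:3\le j\le J\},
\]
where $j$ ranges over integers, as $-1=y_0<y_1<\dots<y_\ell=2$. Then $\ell<9J$. Take
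\[
\theta_i=\beta(1+y_i),\qquad a=2\beta-\beta^2(\ln J+4402),\qquad b=\beta^2.
\]
We have $0<a\le1$, and $a-b/\beta$ is at least the second expression in \eqref{kappa}.

Write $\Omega_i=\beta(1+y_i-d_i)$, where $d_i=\sum_{j=1}^i(1-\omega_j)(y_j-y_{j-1})$. We always have $1-\omega_j\le\Theta_{j-1}\le27J\beta$. For $j<J$ we have the better bound $1-\omega_j\le j\beta$, and $y_j-y_{j-1}=1/(j(j+1))$. These early terms contribute at most $\beta\ln J$ to $d_i$. The later increments total at most $1/J+y_i^+$, where $y^+=\max\{y,0\}$. So, using the AM--GM inequality in the last step,
\begin{equation}\label{loss}
d_i\le\beta(\ln J+27)+54\sqrt\beta\,y_i^+\le\beta(\ln J+4401)+(y_i^+)^2/6.
\end{equation}
For $i=\ell$ this already gives $\Omega_\ell\ge\beta(7/3-\beta(\ln J+4401))\ge a$. For $i<\ell$,
\[
\Omega_i+\frac b{\theta_{i+1}}=\beta\,(2+g_i-d_i),\qquad\text{where}\quad
g_i=\frac{y_{i+1}^2}{1+y_{i+1}}-(y_{i+1}-y_i).
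\]
By \eqref{loss} it is enough to show $g_i\ge(y_i^+)^2/6-\beta$. Any two consecutive points lie together in one of the three families. In the first family, $g_i=0$ and $y_i<0$. In the other two, use $y_{i+1}^2/(1+y_{i+1})\ge y_{i+1}^2/3$ and $y_{i+1}^2\ge(y_i^+)^2$. The gap $y_{i+1}-y_i$ is at most $\beta$ in the second family and at most $y_{i+1}^2/6$ in the third, which gives the bound.
\end{proofof}

We can now fix the constants. Take $\ell$, the schedule and $(a,b)$ from Claim~\ref{schedule}. Let $\eta=\beta(a-\kappa)-b$, which is positive because $\kappa<\kappa^*(\beta)$, and let $K=\lceil2\ell/\eta\rceil$.

\begin{claim}\label{cheap}
If $|S|\le r$ and $|R(S)|\le L$, then $\mathcal T_L$ has a subtree $F$ with $h(F)=S$ whose cost, including fees, is $O(AL)$.
\end{claim}
\begin{proofof}{Claim~\ref{cheap}}
We use one labeled leaf per term, so the fees total at most $AL$. If $r<N^\beta$, attach these leaves to the root, at cost at most $rL=AL$.

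Suppose that $r\ge N^\beta$. Our choice of $K$ gives $e^\Gamma=O(N^{3\eta/4})$. By Claim~\ref{saving}, there is a constant $c_1\in(0,1]$ such that $|U|>s/2$ implies
\[
G\ge G_0:=c_1s^aN^{-b-3\eta/4}.
\]
Choose $G=\max\{1,\lfloor G_0/2\rfloor\}$, so that $G_0/4\le G\le N$. If $G=1$, then $\tau=L$ and no term is expensive. Otherwise $G<G_0$. In both cases $|U|\le s/2$. By \eqref{round}, we obtain a subtree with at least half the terms of $S$, at cost $O(r^{1-a}N^{b+3\eta/4}L\log N)$.

Repeat the construction with $U$ in place of $S$. After at most $1+\log_2N$ rounds, every term has a leaf. The union of the subtrees costs $O(r^{1-a}N^{b+\eta}L)$. This is $O(r^{1-\kappa}L)$, because $N^{b+\eta}=N^{\beta(a-\kappa)}\le r^{a-\kappa}$.
\end{proofof}

It remains to find a comparably cheap subtree. The procedure is the recursive greedy method of \citet{charikar99}. We include a proof of the form we need.

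\begin{claim}\label{greedy}
There is a procedure, running in time polynomial in $m$ and $|\mathcal T_L|$, with the following guarantee. Given $M\in[m]$ and $\zeta\in(0,1)$, if some subtree $F^*$ has $|C(h(F^*))|\ge M$, then it finds a subtree $F$ with $|C(h(F))|\ge(1-\zeta)M$ and
\[
\mathrm{cost}(F)\le2^{\ell+1}(1+\ln(1/\zeta))\,\mathrm{cost}(F^*),
\]
and outputs $h(F)$. Here costs include fees.
\end{claim}
\begin{proofof}{Claim~\ref{greedy}}
The function $\varphi(h)=\min\{|C(h)|,M\}$ is monotone and submodular. Relative to a set of terms $h_0$, the {\em gain} of a subtree $F$ is $\varphi(h_0\cup h(F))-\varphi(h_0)$. Its {\em ratio} is its cost divided by its gain, or $\infty$ if the gain is zero.

We define a subtree $\Best(x,h_0)$ with top node $x$. If $x$ is a leaf, it is $\{x\}$. Otherwise start with $F=\{x\}$. Compute $\Best(y,h_0\cup h(F))$ for every child $y$, and add the result of least ratio to $F$. Repeat as long as that ratio is finite, and return the intermediate $F$ of least ratio relative to $h_0$. Each addition raises $\varphi$, so there are at most $m+1$ calls per child. The height of the tree is at most $\ell+1$, so the time is polynomial.

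We show by induction that at a node $x$ of height $d$, the returned ratio is at most $2^d$ times the optimum. This is clear for leaves. Let an optimal subtree at $x$ have gain $g>0$ and cost $c_x+c'$, where $c_x$ is the cost of $x$. While $F$ has gain below $g/2$, adding the optimal subtree would raise $\varphi$ by more than $g/2$. By submodularity, one of its branches below $x$ then has ratio at most $2c'/g$ relative to $h_0\cup h(F)$. So the piece we add has ratio at most $2^dc'/g$. When the gain of $F$ first reaches $g/2$, its ratio is at most $2c_x/g+2^dc'/g\le2^d(c_x+c')/g$.

Finally, start from $h=\emptyset$, and add the subtree $\Best(\mathrm{root},h)$ until $\varphi(h)\ge(1-\zeta)M$. Give up if a step has no gain. If $F^*$ exists, its gain is always the current deficit $M-\varphi(h)$. A step that removes a fraction $z$ of the deficit therefore costs at most $2^{\ell+1}z\,\mathrm{cost}(F^*)$. The deficit exceeds $\zeta M$ before the last step, so the earlier fractions sum to at most $\ln(1/\zeta)$. The last fraction is at most $1$.
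\end{proofof}

Now assume the event of Claim~\ref{sample}, and let $\mu^*=\cov(h^*)\ge(1+\gamma)\mu$. Consider the iteration with $L=\max\{1,|R(h^*)|\}$ and $M=|C(h^*)|$. Since $\mu\epsilon m\ge1$, we have $L\le\frac32\epsilon\mu^*m$. Also $M\ge(1-\gamma/16)\mu^*m$. By Claims~\ref{cheap} and~\ref{greedy} and inequality \eqref{sound}, this iteration produces an $h$ with
\[
|R(h)|+\frac{AL}r|h|\le c_0\,AL\ln\frac{16}\gamma,\qquad
|C(h)|\ge\Bigl(1-\frac\gamma8\Bigr)\mu^*m\ge\Bigl(1+\frac\gamma2\Bigr)\mu m.
\]
Here $c_0\ge1$ depends only on $\beta$ and $\kappa$, and it is the constant used in Algorithm~\ref{alg}. Thus $|h|\le r'$, so $h$ is kept, and $|R(h)|/|C(h)|\le2c_0A\ln(16/\gamma)\,\epsilon$. The returned explanation has a ratio no larger than this. Claim~\ref{sample} then gives plausibility and weak entailment.

\paragraph{Running time.}
The sets $C_t$ and $R_t$ take $(N+1)m$ calls to the proof system. Let $n_i$ be the maximum size of $\Next_i(\pi)$. A filtering step chooses a budget, a probe and a threshold, so $n_{\ell+1}=0$ and
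\[
n_i\le N^2\bigl(1+N^3(n_{i+1}+N)\bigr)^K.
\]
Since $\ell$ and $K$ are constants, each $n_i$ is polynomial in $N$, and so is $|\mathcal T_L|$. Listing $\Next_i$ takes polynomially many calls to $\Next_{i+1}$ and $\Pay$, and all loads and scores are rationals of polynomial length. There are at most $m^2$ iterations, each taking polynomial time by Claim~\ref{greedy}.\qed

\medskip
\begin{remark}
Claims~\ref{cheap} and~\ref{greedy} assume no relation between $C_t$ and $R_t$. Let these be the blue and red elements of $N$ given sets, and take $\zeta=1/(2M)$. For $r\ge N^\beta$, we get a deterministic algorithm for Partial Red-Blue Set Cover. It covers $M$ blue elements with at most $O(r^{1-\kappa}\log 2M)$ times as many red elements as the best solution that uses at most $r$ sets. (An optimum of zero is found directly.)
\end{remark}

\subsection{Optimality of the Exponent}\label{lower}

Consider two distributions on $u$-uniform hypergraphs with $\nu$ vertices. In the {\em null} distribution, each edge is present independently with probability $\nu^{-\lambda}$. In the {\em planted} distribution, each vertex first joins a hidden set independently with probability $\nu^{\beta-1}$. Edges inside that set then have probability $\nu^{-\lambda'}$ instead.

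\begin{conjecture}[Log-Density Threshold]\label{conj}
Fix $u\ge2$, $0<\beta<1/2$ and $0<\beta\lambda<\lambda'<\lambda<u-1$. No randomized polynomial-time algorithm distinguishes the two distributions with probability $1-o(1)$.
\end{conjecture}

This is the average-case form of the Hypergraph Dense versus Random conjecture of \citet{cdm17}. \citet[Theorem~2.2]{dmw23} prove that, in this range, no polynomial of degree $\nu^{o(1)}$ weakly separates the two distributions. Our reduction adapts the random coloring by which \citet{cmv23} pass from Minimum Union to Red-Blue Set Cover.

\begin{theorem}[Lower Bound]\label{hard}
Assume Conjecture~\ref{conj}, and fix $0<\beta<1/2$ and $\beta<\kappa<1$. No polynomial-time learner has blow-up $O(r^{1-\kappa})$ for $r=\lceil N^\beta\rceil$. This holds already for $k=1$, $\mu=1/2$, $\gamma=1/4$ and an empty knowledge base, however many terms the output has.
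\end{theorem}
\begin{proofof}{Theorem~\ref{hard}}
Let $\eta=(\kappa-\beta)/4$, $\lambda=u-1/\beta$ and $\lambda'=\beta u-1+\eta$. For a large enough constant $u$, the conditions of the conjecture hold and $3\eta u\ge1/\beta$. Under either distribution there are $\Theta(\nu^{1/\beta})$ edges with high probability.

Give each edge an independent uniform color from a set of $J=\lfloor\nu^{1-2\eta}\rfloor$ colors. Introduce an attribute $x_e$ for each edge $e$, and one more attribute $z$. The query is $c=z$, and a literal is provable exactly when it is observed to be true. Thus $N=\Theta(\nu^{1/\beta})$ and $r=\Theta(\nu)$. An example is generated as follows, with every unmentioned attribute set to $*$.
\begin{compactitem}
\item With probability $7/8$, pick a uniform color and set $x_e=1$ for the edges of that color.
\item With probability $1/8$, pick a uniform vertex, set $x_e=1$ for the edges containing it, and set $z=0$.
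\end{compactitem}
Let $\epsilon=\nu^{\beta-1}$ and $\delta=1/\nu$.

In the planted case, with high probability the hidden set has at most $2\nu^\beta$ vertices and contains $\Theta(\nu^{1-\eta})$ edges, among which every color occurs. One such edge of each color gives an $h^*$ with $J\le r$ terms, $\cov(h^*)\ge7/8$ and $\err(h^*)\le\epsilon/4$. The promise holds. So, with high probability, the learner returns an $h$ with $\cov(h)\ge3/8$ and $\err(h)=O(r^{1-\kappa}\epsilon)=O(\nu^{-4\eta})$.

In the null case, a fixed set of $\lfloor\nu^{1-3\eta}\rfloor$ vertices contains at most $\nu^{1/\beta-3\eta u}\le1$ edges in expectation. It contains $J/4$ or more with probability at most $1/\lceil J/4\rceil!$. There are only $e^{o(J)}$ such sets. So, with high probability, any $J/4$ or more edges span more than $\nu^{1-3\eta}$ vertices. An $h$ with $\cov(h)\ge3/8$ must cover at least $J/4$ colors, so it contains at least $J/4$ of the terms $x_e$. It follows that $\err(h)>\nu^{-3\eta}/8$.

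Run the learner up to its time bound, and compute $\cov(h)$ and $\err(h)$ exactly for its output. Answer ``planted'' if $\cov(h)\ge3/8$ and $\err(h)\le\nu^{-3\eta}/8$, and ``null'' otherwise. This test is correct with probability $1-o(1)$, contradicting the conjecture.
\end{proofof}

\end{document}
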